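\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper, total={6.5in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{relatedwork}{Other related work}
\newtheorem*{notations}{Notations}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nb}[1]{[\![#1]\!]}

\title[Batch-size thresholds in high dimension]{Sharp Batch-Size Thresholds for a Mini-Batch Gaussian Process PDE Solver on High-Dimensional Tori}
\author{Claude}
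\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mini-batch Gaussian process (GP) solver of Yang and Owhadi replaces one covariance matrix on $N$ collocation points by a sequence of matrices on $M$ points. It leaves a statistical error, which one may hope to reduce by choosing the batches well. We determine the possible gain for a semilinear elliptic equation on a torus of large dimension $d$, with a Gaussian kernel of length scale of order $\sqrt d$, uniform random points, and a random trigonometric solution of fixed degree $\ell$. The full GP method resolves this solution from $O(d^\ell)$ points. Let $M\le cd^\ell$ and $N\le e^{cd}$. We prove that, with high probability, every sequence of batches and step sizes chosen independently of the right-hand side fails: a weighted time average of the largest pointwise relative mean-square error stays above a constant. For the linear equation, a single random batch shows that the threshold $d^\ell$ is sharp. A second threshold appears if the error need only be small on average over the points and bounded at each of them. For the linear equation, i.i.d.\ batches, constant steps and $d^{5\ell}\le N\le \exp(d^{1-\alpha})$, the smallest sufficient batch size is then of order $(d/\log N)^\ell$. Rules that visit all points at comparable rates do not achieve this gain.
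\end{abstract}

\maketitle

\section{Introduction}

This paper determines, for a high-dimensional model problem, how much the choice of mini-batches can improve the Gaussian process (GP) solver of Yang and Owhadi \cite{YO}. Consider an equation $\cL u+\tau(u)=f$ with $\cL$ linear, and collocation points $x_1,\dots,x_N$. Put $Ju=(u,\cL u)$, $F(v,w)=\tau(v)+w$ and $y_i=f(x_i)$. In the relaxed form used in \cite{YO}, the GP method of \cite{CHOS} solves
\begin{equation}\label{full}
\min_{u\in\U,\ z}\ \frac\lambda2\|u\|_\U^2+\frac{\beta}{2|I|}\sum_{i\in I}|Ju(x_i)-z_i|^2+\frac1{2|I|}\sum_{i\in I}|F(z_i)-y_i|^2
\end{equation}
with $I=\{1,\dots,N\}$, where $\U$ is a reproducing kernel Hilbert space. A direct solver costs $O(N^3)$. The mini-batch method stores only $z\in(\R^2)^N$. At step $k$ it takes a batch $I=I_k$ of $M$ indices, keeps the entries outside $I$, and obtains $z_I^{k+1}$ from
\begin{equation}\label{step}
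\min_{z_I}\ \frac\lambda2 z_I^T(\Theta_I+\eta\,\Id)^{-1}z_I+\frac1{2M}\sum_{i\in I}|F(z_i)-y_i|^2+\frac{\gamma_k}2|z_I-z_I^k|^2,
\qquad \eta=\frac{\lambda M}\beta .
\end{equation}
Here $\Theta_I$ is the Gram matrix of the $2M$ functionals $u\mapsto Ju(x_i)$, $i\in I$. One step costs $O(M^3)$.

For uniformly sampled batches, \cite[Theorem 3.10]{YO} bounds a stationarity measure after $K$ steps by $O(1/K+1/M)$. The second term is called the statistical error. The experiments in \cite{YO} use nearest-neighbor batches, and the paper closes by proposing a study of other sampling techniques. Its motivation is that the number of collocation points grows with the dimension. We therefore ask how small $M$ can be in high dimension when the batches are chosen as well as possible.

We work on the $d$-dimensional torus, with independent uniform points and a Gaussian kernel of length scale of order $\sqrt d$. The nonlinearity is increasing, with bounded first and second derivatives. The solution $u^*$ is a random trigonometric polynomial of fixed degree $\ell$ and amplitude $\sigma$. The error at $x_i$ is the mean square of $z_i^k-Ju^*(x_i)$, so an error of order $\sigma^2$ is as large as the solution itself. Batches and parameters may depend on the points in any way, but not on $u^*$. We prove the following, where the lower bounds hold with probability $1-O(1/N)$ over the points.

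\begin{enumerate}
\item \emph{Accuracy at every point needs $M$ of order $d^\ell$.} Let $M\le cd^\ell$ and $N\le e^{cd}$. For all batches, step sizes, $\lambda$, $\beta$ and $K$, the largest error, averaged over the steps with weights $1/\gamma_k$, is at least $c\sigma^2$ (Theorem \ref{main}). The full method reaches a small relative $L^2$ error with $O(d^\ell)$ points. For $\tau(v)=v$ it is also accurate at each of them (Theorem \ref{upper}). In that case the best choice of batches needs the same order of $M$ as solving one random batch from scratch.
\item \emph{Balanced rules also fail on average.} Let $M\le cd^\ell$ and $N\le\exp(d^{1-\alpha})$ for a fixed $\alpha>0$, and use i.i.d.\ batches with a constant step. If each point is sampled with probability $O(M/N)$, the error averaged over all points and steps is at least $c\sigma^2$ (Corollary \ref{balanced}). This covers uniform batches, and nearest-neighbor batches with $M\ge12\log N$.
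\item \emph{Unbalanced rules gain a factor of order $(\log N)^\ell$, and no more.} Let $\tau(v)=v$ and $d^{5\ell}\le N\le\exp(d^{1-\alpha})$, again with i.i.d.\ batches and a constant step. Require the limiting error to be at most $\varepsilon\sigma^2$ on average, for a fixed small $\varepsilon$, and $O(\sigma^2)$ at each point. The smallest batch size for which some rule succeeds is of order $(d/\log N)^\ell$ (Theorems \ref{average} and \ref{sacrifice}).
\end{enumerate}
If $u^*$ has unit mean-square norm in $\U$ and $d^\ell$ is proportional to $M$, the first bound reads $c/M$. In this sense a statistical error of order $1/M$ is present in the solution itself, however the method is tuned (Corollary \ref{oneoverM}).

The closest earlier lower bounds are the polynomial approximation barriers for kernel regression \cite{GMMM,DWY,KRM}. On the sphere, for example, a rotation-invariant kernel cannot learn polynomials of degree $\ell$ from far fewer than $d^\ell$ random samples \cite{GMMM}. The scale $d^\ell$ comes from that work. Those barriers concern one regression on one sample, whereas \eqref{step} may visit exponentially many points, in designed groups, and carries information from each group to the next. Nor is our bound caused by a lack of information in small batches. For $N=e^{cd}$, Theorem \ref{sacrifice} recovers the solution at most points from batches whose size does not depend on $d$.

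The other closely related results are restricted isometry bounds, which control all small submatrices at once. For features with the tails of a polynomial of degree $\ell$, the results of Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann \cite{GLPT} reach batches of size about $(d/\log N)^\ell$. We use an estimate of that kind for the third result. It gives nothing for large batches once $\log N$ is proportional to $d$. For the first result we show instead that every batch can be moved, by a small distance on average, to a nearly orthogonal configuration. This bounds $\Theta_I^{-1}$ for all batches, with no nugget (Lemma \ref{inverse}). On every batch, the true values are also close to independent noise (Lemma \ref{white}). The GP prior penalizes such noise, and a summation by parts shows that the resulting drift away from the solution cannot cancel between batches.

Section \ref{secmodel} describes the model problem. Section \ref{seclower} proves the lower bounds, and Section \ref{secupper} gives the matching constructions. Section \ref{secconc} lists what remains open. Three technical proofs are deferred to Appendix \ref{app}.

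\begin{relatedwork}
Error estimates for the full GP method are given in \cite{BCHOS}. For Mat\'ern-like kernels, the sparse Cholesky method of \cite{COS} has near-linear cost in fixed dimension, with conditioning sets of size $O(\log^d(N/\epsilon))$ for accuracy $\epsilon$. Vecchia and nearest-neighbor approximations in regression are analyzed in \cite{KSGK,AMS}. A statistical error governed by the batch size also appears in the upper bounds of \cite{CZAR} for hyperparameter learning. Lower bounds are known for kernel learning with a budget of kernel evaluations \cite{CMS} and for the number of inducing variables in variational GPs \cite{NSZ}. The iteration \eqref{step} is subject to neither restriction.
\end{relatedwork}

\begin{notations}
The torus $\T^d=(\R/2\pi\mathbb Z)^d$ carries its uniform probability measure, and $x^{(j)}$ is the $j$th coordinate of $x$. We write $\dist$ for the geodesic distance divided by $\sqrt d$. For a vector $b$ with blocks $b_i\in\R^2$, the Euclidean norm is $|b|$, and $\|b\|_1=\sum|b_i|$, $\|b\|_\infty=\max|b_i|$. We always assume $N\ge\max\{M,16\}$ and put
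\[
\delta=\frac{\log N}{d}.
\]
The positive constants $c,C$ may change between lines. They depend only on the parameters $\ell,s,L$ below, and on $\alpha\in(0,1)$ when we assume $N\le\exp(d^{1-\alpha})$. The dimension $d$ is even and larger than such a constant. The symbol $\E_*$ denotes expectation over the solution and any variables coupled to it, with points and batches fixed.
\end{notations}

\section{The Mini-Batch Method on a High-Dimensional Torus}\label{secmodel}

We first fix the equation, the kernel and the solution. We then say which runs of the method our bounds cover.

\subsection{The Model Problem}
Fix an integer $\ell\ge1$ and numbers $s>0$, $L\ge1$. Split $\{1,\dots,d\}$ into halves $\mathcal J_1,\mathcal J_2$. We solve
\begin{equation}\label{pde}
\cL u+\tau(u)=f\ \text{ on }\T^d,\qquad \cL=-\sum_{j\in\mathcal J_1}\partial_j^2-2\sum_{j\in\mathcal J_2}\partial_j^2 .
\end{equation}
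After rescaling, $\cL$ is $-\Delta$ on a periodic box with two side lengths.

\begin{hyp}\label{hyptau}
The function $\tau$ is $C^2$, with $\tau(0)=0$, $1\le\tau'\le L$ and $|\tau''|\le L$.
\end{hyp}

The points $x_1,\dots,x_N$ are independent and uniform. The kernel of $\U$ is
\[
\kappa(x,x')=e^{s(\varrho(x-x')-1)}=\sum_{k\ge0}a_k\varrho(x-x')^k,\qquad
\varrho(x)=\frac1d\sum_{j=1}^d\cos x^{(j)},\qquad a_k=\frac{e^{-s}s^k}{k!}.
\]
This is the Gaussian kernel for the chordal distance with length scale $\sqrt{d/s}$, which is the order of the distance between two random points. In terms of Fourier coefficients, $\|u\|_\U^2=\sum_{n\in\mathbb Z^d}|\hat u(n)|^2/\hat\kappa(n)$.

For $a\in\{1,2\}$, let $\Gamma_{a,k}$ be the set of $n\in\{0,\pm1\}^d$ with exactly $k$ nonzero entries, all in $\mathcal J_a$. Put $D=|\Gamma_{a,\ell}|=2^\ell\binom{d/2}{\ell}$, so that $cd^\ell\le D\le Cd^\ell$. Let $\Phi_a(x)\in\R^D$ list the numbers $\sqrt{2/D}\cos(n\cdot x)$ and $\sqrt{2/D}\sin(n\cdot x)$, for one $n$ from each pair $\pm n$ in $\Gamma_{a,\ell}$. With independent standard Gaussian vectors $G_1,G_2\in\R^D$ and $0<\sigma\le1$, set
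\begin{equation}\label{sol}
u^*=\sigma(g_1+g_2),\qquad g_a=G_a\cdot\Phi_a,\qquad f=\cL u^*+\tau(u^*).
\end{equation}
Since $\cL g_a=a\ell g_a$, the true values are
\[
z_i^*:=Ju^*(x_i)=\sigma Q\begin{pmatrix}g_1(x_i)\\g_2(x_i)\end{pmatrix},\qquad Q=\begin{pmatrix}1&1\\ \ell&2\ell\end{pmatrix}.
\]
Each $z_i^*$ has the nondegenerate law $N(0,\sigma^2QQ^T)$. Let $P$ be the projection onto the frequencies $\Gamma_{1,\ell}\cup\Gamma_{2,\ell}$. It is orthogonal both in $L^2$ and in $\U$. The following facts are proved in Appendix \ref{app}.

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(i)] $\U\subset C^2(\T^d)$, and $|Ju(x)|\le C\|u\|_\U$ for all $x$.
\item[(ii)] If $|n|_1>\ell$, then $\hat\kappa(n)\le Cd^{-\ell-1}$. On $\Gamma_{1,\ell}\cup\Gamma_{2,\ell}$, the function $\hat\kappa$ takes a single value $\kappa_*$, and $c\le D\kappa_*\le C$. Moreover,
\begin{equation}\label{cov}
\E_*\|u^*\|_\U^2=\frac{2\sigma^2}{\kappa_*},\qquad \E_*\langle u^*,\phi\rangle_\U^2\le C\sigma^2\|P\phi\|_\U^2\quad(\phi\in\U).
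\end{equation}
\item[(iii)] $|\Phi_a|=1$, $\int\Phi_a\Phi_a^T=\Id/D$, and $\Phi_a$ is $\sqrt{2\ell}$-Lipschitz for $\dist$.
\item[(iv)] If $u$ has only frequencies with $|n|_1\le\ell$, then $\|u\|_{L^q}\le(q-1)^{\ell/2}\|u\|_{L^2}$ for $q\ge2$, and $\|u\|_{L^2}\le3^\ell\|u\|_{L^1}$.
\end{enumerate}
\end{lemma}

\subsection{Runs of the Mini-Batch Method}
Assumption \ref{hyptau} and the next assumption are in force throughout.

\begin{hyp}\label{hyprun}
The parameters $\lambda,\beta,\gamma_k>0$ and the $M$-element sets $I_k$ may depend on the points and on auxiliary randomness, but not on $(G_1,G_2)$. The iteration starts from $z_i^1=(0,y_i)$. The vector $z_{I_k}^{k+1}$ is any critical point of \eqref{step}, chosen measurably.
\end{hyp}

The starting point is the guess $u=0$, with the second entry read off from the equation. We write $e^k=z^k-z^*$. A run is \emph{stationary} if $\gamma_k=\gamma$ is constant and, given the points and parameters, the batches are i.i.d. For such a run, $p_i$ is the probability that $i\in I_k$, and
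\[
\cE_i=\limsup_{k\to\infty}\E|e_i^k|^2,
\]
where the expectation is over the solution and the batches.

\begin{remark}
The algorithm of \cite{YO} confines $z$ to a compact set $\mathcal X$. As in \cite[Remark 2.1]{YO}, we take $\mathcal X$ so large that it is inactive. We also omit its last step, a solve on all $N$ points which serves only the analysis \cite[Remark 2.2]{YO}.
\end{remark}

\begin{remark}
We measure $e^k$ because the stationarity measure of \cite{YO} does not separate good iterates from bad ones. The objective \eqref{full}, minimized over $u$, has gradient at most $\beta|z|/N+N^{-1/2}\max_i|F(z_i)-y_i||\nabla F(z_i)|$ in norm. For fixed $\beta$ and $\operatorname{diam}\mathcal X$ and bounded data, the squared gradient of its Moreau envelope is therefore $O(1/N)$ on all of $\mathcal X$.
\end{remark}

\begin{remark}\label{smallgamma}
Let $\tau(v)=v$, and let $m_I$ be the $z$-part of the minimizer of \eqref{full} on the batch $I$. By \cite[Lemma 2.5]{YO}, it minimizes \eqref{step} with $\gamma_k=0$. Hence a step is $z_I^{k+1}=m_I+\gamma(\mathsf H_I+\gamma\Id)^{-1}(z^k_I-m_I)$, with $\mathsf H_I$ positive definite and independent of $u^*$. There are finitely many batches, so the matrix in this formula tends to zero uniformly in $I$ as $\gamma\to0$. For small $\gamma$, induction shows that $\max_i\E_*|z_i^k|^2$ is bounded uniformly in $k$ and $\gamma$. Thus $\E_*|z_{I_k}^{k+1}-m_{I_k}|^2\to0$ as $\gamma\to0$, uniformly in $k$ and in the batches. For upper bounds it is enough to study $m_I$.
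\end{remark}

\section{The Lower Bounds}\label{seclower}

Subsection \ref{subpre} gives a union bound over all ordered batches. Subsection \ref{subgeo} derives two properties that all batches share. The two lower bounds follow in Subsections \ref{subevery} and \ref{subavg}.

\subsection{Prerequisites}\label{subpre}
Selecting one point out of $N$ gains only $\log N$ in entropy. The next lemma applies this one point at a time, in the spirit of Marton's sequential coupling \cite{Marton}.

\begin{lemma}\label{select}
Let $n_0\le N$, and let $\mathcal C$ be a set of at most $N^2$ labels. For $j\le n_0$, let $Y_j(t_1,\dots,t_j;\zeta_1,\dots,\zeta_j)\ge0$ be measurable, with $t_m\in\T^d$ and $\zeta_m\in\mathcal C$. Suppose that $\int e^{Y_j}\,dt_j\le2$ for all values of the other arguments. With probability at least $1-2/N$,
\[
\sum_{j\le n}Y_j(x_{i_1},\dots,x_{i_j};\zeta_1,\dots,\zeta_j)\le5n\log N
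\]
for all $n\le n_0$, all distinct $i_1,\dots,i_n$, and all labels.

In particular, let $\Omega_j(t_1,\dots,t_{j-1})\subset\T^d$ be closed sets of measure at least $1/2$ that depend measurably on their arguments. With probability at least $1-2/N$, for all such $n$ and indices,
\begin{equation}\label{move}
\sum_{j\le n}\dist\big(x_{i_j},\Omega_j(x_{i_1},\dots,x_{i_{j-1}})\big)^2\le40\pi\delta n .
\end{equation}
\end{lemma}

\begin{proof}
For fixed indices and labels, the exponential of the sum has mean at most $2^n$. So the bound fails with probability at most $2^nN^{-5n}\le N^{-4n}$. There are at most $N^{3n}$ choices, and $\sum_{n\ge1}N^{-n}\le2/N$.

The uniform measure on $\T^d$ is the image of the standard Gaussian measure under a $\sqrt{2\pi}$-Lipschitz map, namely $2\pi$ times the normal distribution function in each coordinate. By Gaussian isoperimetry \cite{LT}, the set $\{\dist(\cdot,\Omega_j)>t\}$ has measure at most $e^{-dt^2/(4\pi)}$. Hence $Y_j=d\dist(t_j,\Omega_j)^2/(8\pi)$ satisfies $\int e^{Y_j}dt_j\le2$, which gives \eqref{move}.
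\end{proof}

\subsection{Properties of All Mini-Batches}\label{subgeo}
The first property says that bounded data on any batch have an interpolant of squared norm $O(M)$.

\begin{lemma}\label{inverse}
Let $M\le d^\ell$, and let $\delta$ be smaller than a suitable constant. With probability at least $1-2/N$, every $\Theta_I$ with $|I|=M$ is invertible and satisfies
\begin{equation}\label{inv}
b^T\Theta_I^{-1}b\le C\big(|b|^2+\bar\delta M\|b\|_\infty^2\big)\qquad\text{for all }b\in(\R^2)^I,
\end{equation}
with $\bar\delta=\delta$. If $N\le\exp(d^{1-\alpha})$, the same holds with $\bar\delta=0$.
\end{lemma}

The proof is in Appendix \ref{app}. We need the bound for the normalized matrix $A_I=(1+\eta)(\Theta_I+\eta\Id)^{-1}$ and for random vectors. Define the norm
\[
\nb b_I^2=\frac1M\sum_{i\in I}\E_*|b_i|^2+\bar\delta\max_{i\in I}\E_*|b_i|^2 .
\]
We claim that \eqref{inv} implies, uniformly in $\eta>0$,
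\begin{equation}\label{A}
|\E_*\,b^TA_Ib'|\le CM\nb b_I\nb{b'}_I,\qquad \operatorname{tr}A_I\le CM,\qquad (A_I)_{ii}\succeq c\,\Id,
\end{equation}
where $(A_I)_{ii}$ is a diagonal $2\times2$ block. First, $A_I\preceq\Theta_I^{-1}+\Id$, so \eqref{inv} holds with $A_I$ in place of $\Theta_I^{-1}$. Next we use the rounding from the $\pi/2$ theorem \cite{Nes}. Let $g$ be a centered Gaussian vector with covariance $\E_*bb^T$. Form $\tilde b$ by replacing each scalar entry of $g$ by its sign times its standard deviation. The vector $\tilde b-\sqrt{2/\pi}\,g$ is uncorrelated with $g$, so $\E\tilde b\tilde b^T\succeq\frac2\pi\E_*bb^T$. Also $|\tilde b_i|^2=\E_*|b_i|^2$. Applying \eqref{inv} to $\tilde b$ proves the first bound for $b'=b$, and Cauchy--Schwarz gives the general case. A standard Gaussian $b$ gives the trace bound. Finally, $(A_I^{-1})_{ii}\preceq C\Id$ by Lemma \ref{facts}(i), and $(A_I)_{ii}\succeq((A_I^{-1})_{ii})^{-1}$.

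The second property says that on any batch the true values are nearly independent.

\begin{lemma}\label{white}
With probability at least $1-4/N$, the following holds for every $I$ with $|I|=M$. The vector $z_I^*$ can be coupled with independent $\tilde z_i\sim N(0,\sigma^2QQ^T)$, $i\in I$, so that
\[
\frac1M\sum_{i\in I}\E_*|z_i^*-\tilde z_i|^2\le C\sigma^2\Big(\frac MD+\delta\Big).
\]
\end{lemma}

\begin{proof}
Fix $a$ and write $I=\{i_1,\dots,i_M\}$. Let $\Pi_j$ be the projection onto the span of $\Phi_a(x_{i_m})$, $m<j$. By Lemma \ref{facts}(iii), $\int|\Pi_j\Phi_a|^2\le M/D$. So $\Omega_j=\{|\Pi_j\Phi_a|^2\le2M/D\}$ has measure at least $1/2$. The Lipschitz bound and \eqref{move} give, for all $I$ at once,
\[
\sum_{j\le M}|\Pi_j\Phi_a(x_{i_j})|^2\le CM(M/D+\delta).
\]
Apply the Gram--Schmidt process to the $\Phi_a(x_{i_j})$, obtaining orthonormal vectors $o_j$. If a vector lies in the span of its predecessors, take for $o_j$ a new direction in a larger space and extend $G_a$ by an independent coordinate. Then
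\[
|\Phi_a(x_{i_j})-o_j|^2=2-2\sqrt{1-|\Pi_j\Phi_a(x_{i_j})|^2}\le2|\Pi_j\Phi_a(x_{i_j})|^2 .
\]
The variables $G_a\cdot o_j$ are independent standard Gaussians. Define $\tilde z_{i_j}$ by substituting them for $g_a(x_{i_j})$, $a=1,2$, in the formula for $z_{i_j}^*$.
\end{proof}

\subsection{Accuracy at Every Point}\label{subevery}
We can now prove the main theorem. The batches in it need not be random.

\begin{theorem}\label{main}
There are $c_0,c>0$ with the following property. Let $M\le c_0d^\ell$ and $N\le e^{c_0d}$. With probability at least $1-6/N$ over the points, every run as in Assumption \ref{hyprun} satisfies, for every $K\ge1$,
\begin{equation}\label{mainineq}
\sum_{k=1}^K\frac1{\gamma_k}\bigg(\frac1M\sum_{i\in I_k}\E_*|e_i^{k+1}|^2+\delta\max_{i\in I_k}\E_*|e_i^{k+1}|^2\bigg)\ge c\sigma^2\sum_{k=1}^K\frac1{\gamma_k}.
\end{equation}
In particular, the average of $\max_i\E_*|e_i^{k+1}|^2$ with weights $1/\gamma_k$ is at least $c\sigma^2/2$. If $N\le\exp(d^{1-\alpha})$, then \eqref{mainineq} holds without the maximum term, with $c_0$ and $c$ depending also on $\alpha$.
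\end{theorem}

\begin{proof}
Divide $z$ and $y$ by $\sigma$, and replace $\tau(v)$ by $\tau(\sigma v)/\sigma$. This preserves the iteration and Assumption \ref{hyptau}, so we may take $\sigma=1$. We work on the events of Lemmas \ref{inverse} and \ref{white}, and we fix the batches and parameters. Put
\[
h_k=\frac{\lambda}{(1+\eta)\gamma_k},\qquad \mu=\frac{1+\eta}{\lambda M},\qquad H=\sum_{k\le K}h_k,\qquad
\cE=\frac1H\sum_{k\le K}h_k\nb{e^{k+1}}_{I_k}^2 .
\]
We must show that $\cE\ge c$. We may assume $\cE<\infty$, so that all iterates below are square integrable. Write $r_i^k=F(z_i^k)-y_i$ and $\xi^k=A_{I_k}z_{I_k}^{k+1}$. A critical point of \eqref{step} satisfies
\begin{equation}\label{opt}
e_i^{k+1}-e_i^k+h_k\xi_i^k+\mu h_kr_i^{k+1}\nabla F(z_i^{k+1})=0,\qquad i\in I_k .
\end{equation}

\emph{Step 1: a test function.} For $z=(v,w)$, let $T(z)=(1,-\tau'(v))$. This field is divergence free and orthogonal to $\nabla F(z)$. Let $\omega$ be a smooth probability density supported in $\{|z|\le\epsilon_0\}$, where $\epsilon_0\le L^{-2}$ is fixed in Step 3. Let $\mathfrak g$ be the density of $N(0,QQ^T)$, and define
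\[
\chi=\chi_0T,\qquad \chi_0=-\frac{T\cdot\nabla\omega}{\mathfrak g}.
\]
Both functions are bounded and Lipschitz, with constants depending only on $\epsilon_0,\ell,L$. For $z\sim\mathfrak g$ and $\phi\in C^1$, integration by parts gives $\E[\chi_0(z)\phi(z)]=\int\omega\,T\cdot\nabla\phi$. Hence, for every positive semidefinite $2\times2$ matrix $S$,
\begin{align}
\E\,\chi(z)^TSz&=\int\omega\,\big(T^TST-\tau''(v)(Sz)_2\big)\ge\lambda_{\min}(S)-L\epsilon_0\operatorname{tr}S,\label{test1}\\
\E\,\chi(z)\cdot(v,-\tau(v))&=\int\omega\,\big(1+\tau'^2+\tau\tau''\big)\ge1.\label{test2}
\end{align}

\emph{Step 2: summation by parts.} Put $\chi_i=\chi(z_i^*)$ and
\[
\theta_i^k=\min\Big\{1,\sum_{k\le j\le K,\ i\in I_j}h_j\Big\}.
\]
Then $\theta_i^{K+1}=0$ and $0\le\theta_i^k-\theta_i^{k+1}\le h_k\mathbf 1_{i\in I_k}$. Multiply \eqref{opt} by $\theta_i^k\chi_i$, sum over $k\le K$ and $i\in I_k$, and take expectations. Summing the first term by parts, we get
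\begin{equation}\label{identity}
-\sum_i\theta_i^1\,\E_*\chi_i\cdot e_i^1+\sum_kh_k\sum_{i\in I_k}\theta_i^k\,\E_*\chi_i\cdot(A_{I_k}z_{I_k}^*)_i=-R_1-R_2,
\end{equation}
where
\begin{align*}
R_1&=\sum_k\sum_{i\in I_k}\E_*\chi_i\cdot\Big((\theta_i^k-\theta_i^{k+1})e_i^{k+1}+h_k\theta_i^k(A_{I_k}e_{I_k}^{k+1})_i\Big),\\
R_2&=\sum_k\sum_{i\in I_k}\mu h_k\theta_i^k\,\E_*\big[r_i^{k+1}\chi_i\cdot\nabla F(z_i^{k+1})\big].
\end{align*}

\emph{Step 3: the left side of \eqref{identity}.} Write $z_i^*=(v_i^*,w_i^*)$. Then $-e_i^1=(v_i^*,-\tau(v_i^*))$, so the first term is at least $\sum_i\theta_i^1$ by \eqref{test2}. In the second term, replace $z_{I_k}^*$ by the vector $\tilde z$ of Lemma \ref{white}, also inside $\chi$. The off-diagonal blocks of $A_{I_k}$ then contribute zero, because the $\tilde z_i$ are independent and centered. By \eqref{A} and \eqref{test1}, the modified left side is at least
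\[
c_1\sum_i\Big(\theta_i^1+\sum_{k:\,i\in I_k}h_k\theta_i^k\Big)-C_1\epsilon_0MH,
\]
with $c_1,C_1$ independent of $\epsilon_0$. Let $H_i=\sum_{k:\,i\in I_k}h_k$. The bracket is at least
\[
\min\{1,H_i\}+\int_0^{H_i}\min\{1,t\}\,dt\ge H_i,
\]
and $\sum_iH_i=MH$. We now fix $\epsilon_0\le c_1/(2C_1)$. By Lemma \ref{white} and the bound $\E_*|z_i^*-\tilde z_i|^2\le C$, we have $\nb{z^*-\tilde z}_{I_k}^2\le C(M/D+\delta)$. Since $\chi$ is bounded and Lipschitz, \eqref{A} shows that the replacement changed the sum by at most $CMH\sqrt{M/D+\delta}$. For small $c_0$, the left side of \eqref{identity} is therefore at least $c_1MH/4$.

\emph{Step 4: the right side of \eqref{identity}.} By \eqref{A} and Cauchy--Schwarz, $|R_1|\le CMH\sqrt\cE$. The term $R_2$ vanishes for linear $\tau$. In general it needs care, since $\mu$ can be arbitrarily large. Put $m_i^k=\min\{1,|e_i^{k+1}|\}$. We have
\[
|\chi_i\cdot\nabla F(z_i^{k+1})|=|\chi_0(z_i^*)|\,|\tau'(v_i^{k+1})-\tau'(v_i^*)|\le Cm_i^k .
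\]
For $i\in I_k$, the mean value theorem gives $r_i^{k+1}-r_i^k=(t,1)\cdot(e_i^{k+1}-e_i^k)$ for some $t\in[1,L]$. Since $(t,1)\cdot\nabla F\ge1$, equation \eqref{opt} implies
\begin{equation}\label{res}
(1+\mu h_k)|r_i^{k+1}|\le|r_i^k|+Ch_k|\xi_i^k| .
\end{equation}
Define $q_i^k\in[0,1]$ backward from $q_i^{K+1}=0$ by
\[
(1+\mu h_k)q_i^k=q_i^{k+1}+\mu h_km_i^k\quad\text{if }i\in I_k,\qquad q_i^k=q_i^{k+1}\quad\text{otherwise}.
\]
For $i\in I_k$, multiplying \eqref{res} by $q_i^k$ gives the first line below, and convexity of the square gives the second:
\begin{align*}
\mu h_km_i^k|r_i^{k+1}|&\le q_i^k|r_i^k|-q_i^{k+1}|r_i^{k+1}|+Ch_kq_i^k|\xi_i^k|,\\
\mu h_k(q_i^k)^2&\le(q_i^{k+1})^2-(q_i^k)^2+\mu h_k(m_i^k)^2 .
\end{align*}
Both telescope, and $r_i^1=0$. Therefore
\[
|R_2|\le C\sum_kh_k\sum_{i\in I_k}\E_*q_i^k|\xi_i^k|,\qquad
\sum_kh_k\sum_{i\in I_k}\E_*(q_i^k)^2\le MH\cE .
\]
Let $b_i^k$ be the vector of length $q_i^k$ in the direction of $\xi_i^k$, or zero if $\xi_i^k=0$. Then $\sum_{i\in I_k}q_i^k|\xi_i^k|=(b^k)^TA_{I_k}z_{I_k}^{k+1}$. Moreover,
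\[
\sum_kh_k\nb{b^k}_{I_k}^2\le H(\cE+\delta),\qquad \sum_kh_k\nb{z^{k+1}}_{I_k}^2\le CH(1+\cE).
\]
By \eqref{A}, $|R_2|\le CMH\sqrt{(\cE+\delta)(1+\cE)}$.

Steps 3 and 4 give $c_1\le C\sqrt{(\cE+\delta)(1+\cE)}$. As $\delta\le c_0$, a further decrease of $c_0$ yields $\cE\ge c$. The choices $\bar\delta=\delta$ and $\bar\delta=0$ give the two forms of \eqref{mainineq}.
\end{proof}

For rules that do not oversample any point, the theorem bounds the usual mean-square error at the random output time used in \cite{YO}.

\begin{corollary}\label{balanced}
Let $M\le c_0d^\ell$ and $N\le\exp(d^{1-\alpha})$. On the event of Theorem \ref{main}, every stationary run with $\max_ip_i\le\Lambda M/N$ satisfies
\[
\frac1N\E|z^{k^*}-z^*|^2\ge\frac{c\sigma^2}\Lambda
\]
for every $K$, where $k^*$ is uniform on $\{1,\dots,K\}$. Uniform batches have $\Lambda=1$. If $M\ge12\log N$, the rule that takes a uniform index and its $M-1$ nearest neighbors has $\Lambda\le9$ with probability at least $1-1/N$.
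\end{corollary}

\begin{proof}
Put $\epsilon_k=\frac1N\E|e^k|^2$, $S_K=\sum_{k\le K}\epsilon_k$ and $p=\min\{1,\Lambda M/N\}$. We may assume that the sums below are finite. Since $I_k$ is independent of $e^k$,
\[
\E\,\mathbf 1_{i\in I_k}|e_i^{k+1}|^2=\E|e_i^{k+1}|^2-(1-p_i)\E|e_i^k|^2 .
\]
Sum over $i$ and $k\le K$, and use Theorem \ref{main}. This gives $\epsilon_{K+1}-\epsilon_1+pS_K\ge c\sigma^2KM/N$, so
\[
S_{K+1}\ge(1-p)S_K+\epsilon_1+pKc\sigma^2/\Lambda .
\]
Now $\epsilon_1\ge2\sigma^2$, $\Lambda\ge1$, and we may take $c\le2$. Induction gives $S_K\ge Kc\sigma^2/\Lambda$.

For nearest neighbors we may assume $4M<N$. Consider the balls of measure $4M/N$ about the points. By Chernoff's bound, each of them contains between $M$ and $8M$ other points, outside an event of probability $2Ne^{-M/4}\le1/N$. Then $i$ lies in the batch of $j$ only if $x_j$ lies in the ball about $x_i$. So $p_i\le(8M+1)/N$.
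\end{proof}

\subsection{Accuracy on Average}\label{subavg}
A rule may sample a few points very often and confine the error of Theorem \ref{main} to them. We now bound the gain from doing so. The next lemma is of the same type as \cite[Theorem 2.1]{GLPT}. Appendix \ref{app} has a short proof of the form we need.

\begin{lemma}\label{rip}
Let $\delta\le1$. With probability at least $1-5/N$, for $a=1,2$ we have $|\Phi_a(x_i)\cdot\Phi_a(x_j)|\le C\delta^{\ell/2}$ for all $i\ne j$, and
\[
\sum_i\pi_i\,(\zeta\cdot\Phi_a(x_i))^2\le C|\zeta|^2\Big(1+\delta^\ell\sum_i\pi_i\Big)\qquad\text{for all }\zeta\in\R^D,\ \pi\in[0,1]^N .
\]
\end{lemma}

\begin{theorem}\label{average}
Let $\tau(v)=v$ and $N\le\exp(d^{1-\alpha})$. With probability at least $1-7/N$ over the points, every stationary run with batch size $M$ satisfies
\[
\frac1N\sum_{i=1}^N\cE_i+M\Big(\frac{\log N}d\Big)^{\ell}\Big(\sigma^2+\max_i\cE_i\Big)\ge c\sigma^2 .
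\]
\end{theorem}

\begin{proof}
Take $\sigma=1$. We may assume that $M\delta^\ell$ is smaller than a constant of our choice, so in particular $M\le d^\ell$. We work on the events of Lemmas \ref{inverse} and \ref{rip}. Then $A_I\preceq C\Id$ for all batches. If $p_i=0$, then $\cE_i=4$. So we may also assume that $p_i>0$ for at least half of the indices.

Let $\mathsf N$ be block diagonal with blocks $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. With $h=h_k$ and $\mu$ as in \eqref{opt}, put
\[
W_I=(\Id+hA_I+\mu h\mathsf N)^{-1},\qquad B_I=\Id-W_I,\qquad B_I'=hW_IA_I .
\]
Equation \eqref{opt} reads $e_I^{k+1}=e_I^k-B_Ie_I^k-B_I'z_I^*$. Extend $B_I$ by zero outside $I$. Its mean over $I$ is at most $\Id$, and is positive definite on the coordinates with $p_i>0$. So the mean of $e^k$ over the batches converges to a vector $\bar e$ that is linear in $u^*$. By Jensen's inequality $\E_*|\bar e_j|^2\le\cE_j$, and
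\begin{equation}\label{row}
\E_I\big[(B_I\bar e_I+B_I'z_I^*)_i\,\big|\,i\in I\big]=0\qquad\text{whenever }p_i>0 .
\end{equation}

Let $T_i$ have $(1,-1)$ in block $i$ and zeros elsewhere, and put $\bar h=\min\{1,h\}$. We claim that
\begin{equation}\label{rows}
T_i^TB_I'T_i\ge c\bar h,\qquad |B_IT_i|\le C\bar h,\qquad |(B_I')^TT_i|\le C\bar h .
\end{equation}
Since $\mathsf NT_i=0$, we have $B_IT_i=B_I'T_i$. Together with $\|B_I\|\le1$ and $\|B_I'\|\le Ch$, this proves the second bound. The first follows from \eqref{A} and $B_I\succeq\Id-(\Id+hA_I)^{-1}\succeq hA_I/(1+Ch)$. The third is clear for $h\le1$. For $h>1$, use $hA_I\preceq W_I^{-1}$ twice:
\[
h^2|A_IW_IT_i|^2\le Ch^2T_i^TW_IA_IW_IT_i\le Ch\,T_i^TW_IT_i\le C\,T_i^TA_I^{-1}T_i\le C .
\]

Define the scalar $\chi_i=(g_1(x_i),g_2(x_i))\,Q^{-1}(1,-1)^T$. Then $\E_*\chi_iz_i^*=(1,-1)$, and $|\E_*\chi_iz_j^*|\le C\delta^{\ell/2}$ for $j\ne i$ by Lemma \ref{rip}. Multiply \eqref{row} by $\chi_i(1,-1)$ and apply $\E_*$. By \eqref{rows} and Cauchy--Schwarz,
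\[
c\le C\sqrt{M\delta^\ell}+C\Big(\sum_j\pi_{ij}|\E_*\chi_i\bar e_j|^2\Big)^{1/2},\qquad \pi_{ij}=\mathbb P(j\in I\mid i\in I).
\]
The first term on the right can be absorbed. Set $\pi_{ij}=0$ if $p_i=0$. Each component of $\E_*\chi_i\bar e_j$ has the form $\zeta_1\cdot\Phi_1(x_i)+\zeta_2\cdot\Phi_2(x_i)$, where the $\zeta_a$ do not depend on $i$, and $|\zeta_a|^2\le C\cE_j$ by Bessel's inequality. Square, sum over $i$, and apply Lemma \ref{rip} for each $j$. Since $\sum_j\pi_{ij}\le M$, we obtain
\[
cN\le C\sum_j\cE_j\Big(1+\delta^\ell\sum_i\pi_{ij}\Big)\le C\sum_j\cE_j+C\delta^\ell MN\max_j\cE_j .\qedhere
\]
\end{proof}

\section{Matching Upper Bounds}\label{secupper}

We show that both thresholds are attained. The first needs only uniform batches. The second needs a new sampling rule.

\subsection{Solving One Uniform Batch}
The next theorem applies both to the full method ($n=N$) and to one uniform batch ($n=M$). Its proof combines PDE stability with a sampling inequality, as in \cite{BCHOS}, but uses an inequality whose constant does not depend on $d$.

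\begin{theorem}\label{upper}
Let $(u,z)$ minimize \eqref{full} on $n\le d^{\ell+1}$ independent uniform points, with $\lambda\le1/n$ and $\beta\ge1$. For every solution $u^*\in\U$ of \eqref{pde},
\[
\E\|u-u^*\|_{L^2}^2\le C\|u^*\|_\U^2/n,
\]
where $\E$ is over the points. If $\tau(v)=v$ and $u^*$ is given by \eqref{sol}, then also
\[
\E\max_i\E_*|z_i-z_i^*|^2\le C\sigma^2d^\ell/n .
\]
\end{theorem}

\begin{proof}
Put $U=\|u^*\|_\U$, $e=u-u^*$ and $\mathcal R(\phi)=\cL\phi+\tau(u^*+\phi)-\tau(u^*)$. The objective equals $\lambda U^2/2$ at $(u^*,z^*)$. Hence $\|e\|_\U\le2U$ and $\frac1n\sum_i|\mathcal R(e)(x_i)|\le CU/\sqrt n$. Define
\[
Z=\sup_{\|\phi\|_\U\le2U}\Big|\,\|\mathcal R(\phi)\|_{L^1}-\frac1n\sum_i|\mathcal R(\phi)(x_i)|\,\Big| .
\]
Symmetrize, and apply the contraction principle \cite{LT} first to the absolute value and then to $\tau$. This reduces $\E Z$ to Rademacher averages of the functionals $\phi\mapsto J\phi(x_i)$, which are bounded by Lemma \ref{facts}(i). So $\E Z\le CU/\sqrt n$. Changing one point changes $Z$ by at most $CU/n$, so $\E Z^2\le CU^2/n$ by the Efron--Stein inequality \cite{BLM}.

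Test $\mathcal R(e)$ against smooth odd increasing approximations of the sign of $e$. The term with $\cL$ is nonnegative and $\tau'\ge1$, so $\|e\|_{L^1}\le\|\mathcal R(e)\|_{L^1}\le Z+CU/\sqrt n$. By Lemma \ref{facts}(ii), the part of $e$ with frequencies of $\ell^1$ norm above $\ell$ has $L^2$ norm at most $CUd^{-(\ell+1)/2}\le CU/\sqrt n$. Applying Lemma \ref{facts}(iv) to the remaining part gives $\|e\|_{L^2}\le C(Z+U/\sqrt n)$. This proves the first claim.

Now let $\tau(v)=v$. Eliminating $z$ turns \eqref{full} into ridge regression, so $e=-Ru^*$ for a self-adjoint operator $R$ on $\U$. The ratio $Z/U$ no longer depends on $u^*$. Thus $\|R\phi\|_{L^2}\le Z'\|\phi\|_\U$ for all $\phi$, with $\E Z'^2\le C/n$. If $\phi$ represents a component of $u\mapsto Ju(x)$, then \eqref{cov} gives
\[
\E_*\langle Ru^*,\phi\rangle_\U^2\le C\sigma^2\|PR\phi\|_\U^2\le C\sigma^2\kappa_*^{-1}\|R\phi\|_{L^2}^2\le C\sigma^2d^\ell Z'^2,
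\]
uniformly in $x$. Finally, comparing $z_i$ with $z_i^*$ in \eqref{full} shows that $|z_i-Ju(x_i)|\le|Je(x_i)|$. So $|z_i-z_i^*|\le2|Je(x_i)|$.
\end{proof}

\begin{corollary}\label{oneoverM}
For large $M$, let $d$ be the smallest even integer with $c_0d^\ell\ge M$, and choose $\sigma$ so that $\E_*\|u^*\|_\U^2=1$. Let $M\le N\le e^{c_0d}$. With probability at least $1-6/N$, every run with a constant step satisfies
\[
\frac1K\sum_{k=1}^K\max_{i\in I_k}\E_*|e_i^{k+1}|^2\ge\frac cM\qquad\text{for all }K .
\]
If $\tau(v)=v$, uniform batches with suitable parameters make the expectation of the left side at most $C/M$ for all $K$.
\end{corollary}

\begin{proof}
By Lemma \ref{facts}(ii), $\sigma^2=\kappa_*/2$ is of order $d^{-\ell}$, hence of order $1/M$. The lower bound is Theorem \ref{main}. The upper bound follows from Theorem \ref{upper} with $n=M$ and Remark \ref{smallgamma}.
\end{proof}

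\subsection{A Rule That Sacrifices a Few Points}
We set aside a small pool of helper points. Every other point gets one batch, consisting of itself and of helpers whose positions are slightly correlated with its own. The helpers need not be accurate, since there are few of them.

\begin{theorem}\label{sacrifice}
Let $\tau(v)=v$ and $\varepsilon\in(0,1)$. Let $d$ be large, depending also on $\varepsilon$, and let $d^{5\ell}\le N\le e^d$. There is $M\le C_\varepsilon(d/\log N)^\ell$ such that, with probability at least $1-\varepsilon$ over the points, some stationary run with batch size $M$ satisfies
\[
\frac1N\sum_{i=1}^N\cE_i\le\varepsilon\sigma^2,\qquad \max_i\cE_i\le C\sigma^2 .
\]
\end{theorem}

\begin{proof}
Norms and projections are those of $\U$. Let $\kappa_x$ and $\psi_x$ represent $u\mapsto u(x)$ and $u\mapsto u(x)+\cL u(x)$. Thus $\|\kappa_x\|=1$ and $\|\psi_x\|\le C$. Let $\Pi_I$ be the projection onto the span of $\psi_{x_j}$, $j\in I$. For $\beta=1$ and $\lambda\to0$, the minimizer of \eqref{full} on $I$ tends to $u=\Pi_Iu^*$, $z_i=Ju(x_i)$. The error of this limit at $i\in I$ is $-\langle u^*,(\Id-\Pi_I)\kappa_{x_i}\rangle(1,-1)$. By \eqref{cov}, its mean square is at most
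\begin{equation}\label{center}
C\sigma^2\|P(\Id-\Pi_I)\kappa_{x_i}\|^2\le C\sigma^2 .
\end{equation}
Fix $0<\epsilon\le1/(16\ell^2)$, to be chosen at the end, and put $t=\sqrt{\epsilon\delta}$. Then $\ell t\le1/4$.

\emph{Step 1: the law of the helpers.} Let $\nu$ be the average of the $2(\ell+1)$ Riesz products
\[
\nu_{a,j}(x)=\prod_{i\in\mathcal J_a}\big(1+2jt\cos x^{(i)}\big),\qquad a=1,2,\quad 0\le j\le\ell .
\]
These are probability densities, and $\int\nu^2\le(1+2\ell^2t^2)^{d/2}\le N^{1/4}$. Let $\kappa_{a,k}$ be the part of $\kappa_0$ with frequencies in $\Gamma_{a,k}$. Comparing Fourier coefficients gives
\[
\int\nu_{a,j}(x)\psi_x\,dx=\sum_k(jt)^k(1+ak)\,\kappa_{a,k},\qquad \|\kappa_{a,k}\|\le1 .
\]
Put $b_j=(-1)^{\ell-j}\binom\ell j/(\ell!\,t^\ell)$. The sum $\sum_jb_j(jt)^k$ equals $0$ for $k<\ell$ and $1$ for $k=\ell$. For $k>\ell$ its modulus is at most $C(\ell t)^{k-\ell}$. So $w_a=\sum_jb_j\nu_{a,j}/((1+a\ell)\nu)$ satisfies $|w_a|\le Ct^{-\ell}$ and $\|\int w_a(x)\nu(x)\psi_x\,dx-\kappa_{a,\ell}\|\le Ct$. For independent $X_1,X_2,\ldots\sim\nu$ and $m\ge m_0:=\lceil t^{-2\ell}/\epsilon\rceil$, we deduce
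\begin{equation}\label{stencil}
\E\Big\|\kappa_{a,\ell}-\frac1m\sum_{j\le m}w_a(X_j)\psi_{X_j}\Big\|^2\le C\Big(t^2+\frac{t^{-2\ell}}m\Big)\le C\epsilon .
\end{equation}

\emph{Step 2: the error at the center.} Let $R_m$ be the component of $\kappa_0$ orthogonal to $\psi_0,\psi_{X_1},\dots,\psi_{X_m}$. The numbers $V_m=\E\|R_m\|^2\in[0,1]$ decrease with $m$. By Pythagoras, omitting one $X_j$ changes $R_m$ by $V_{m-1}-V_m$ in mean square. The Efron--Stein inequality, applied in an orthonormal basis, gives
\[
\E\|R_m-\E R_m\|^2\le m(V_{m-1}-V_m).
\]
The differences $V_{m-1}-V_m$ sum to at most one. Comparing with the harmonic series, we find $m$ with $m_0\le m\le C_\epsilon m_0$ and $m(V_{m-1}-V_m)\le\epsilon$. Fix this $m$, and put $M=m+1\le C_\epsilon\delta^{-\ell}$.

Signed permutations of the coordinates within $\mathcal J_1$ and within $\mathcal J_2$ preserve $\nu$, $\kappa$ and $\cL$. They therefore fix $\E R_m$. They act transitively on each $\Gamma_{a,\ell}$, so $P\E R_m$ is a combination of $\kappa_{1,\ell}$ and $\kappa_{2,\ell}$. These two vectors are orthogonal, with squared norm $D\kappa_*\ge c$. Since $R_m\perp\psi_{X_j}$ and $\|R_m\|\le1$, inequality \eqref{stencil} gives $\langle\E R_m,\kappa_{a,\ell}\rangle^2\le C\epsilon$. Altogether,
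\begin{equation}\label{PR}
\E\|PR_m\|^2\le C\epsilon .
\end{equation}

\emph{Step 3: finding the helpers.} The pool consists of the first $N_0=\lceil N^{3/4}\rceil$ points. For $i>N_0$, accept each $j\le N_0$ independently with probability $\min\{1,\nu(x_j-x_i)/\sqrt N\}$. Let $I(i)$ consist of $i$ and the first $m$ accepted indices, completed arbitrarily from the pool if there are too few.

The accepted differences $x_j-x_i$ are i.i.d.\ with density proportional to $\min\{\nu,\sqrt N\}$. This function has mass at least $1-N^{-1/2}\int\nu^2\ge1-N^{-1/4}$. So the law of an accepted difference is within $N^{-1/4}$ of $\nu$ in total variation, and the number accepted is binomial with mean at least $N^{1/4}/2$. Now $m\le C_\epsilon d^\ell$ and $N^{1/4}\ge d^{5\ell/4}$. For large $d$, the differences in $I(i)$ can thus be coupled to equal $X_1,\dots,X_m$ with probability at least $1-\epsilon$. By translation invariance and \eqref{PR},
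\[
\E\|P(\Id-\Pi_{I(i)})\kappa_{x_i}\|^2\le C\epsilon\qquad(i>N_0).
\]
By Markov's inequality, with probability at least $1-\sqrt\epsilon$ the average of these squared norms over $i>N_0$ is at most $C\sqrt\epsilon$.

At each step the rule draws $i>N_0$ uniformly and uses the batch $I(i)$. A point outside the pool is updated only by its own batch. Take $\beta=1$, then $\lambda$ small, and then $\gamma$ small. By \eqref{center} and Remark \ref{smallgamma}, every visited point has $\cE_i\le C\sigma^2$, and an unvisited point has $\cE_i=4\sigma^2$. Moreover $\frac1N\sum_i\cE_i\le C\sigma^2(\sqrt\epsilon+N_0/N)$. It remains to take $\epsilon=c\varepsilon^2$.
\end{proof}

\section{Conclusions}\label{secconc}

For the linear model problem, the full GP method is accurate at every point with $N$ of order $d^\ell$. By Theorem \ref{main}, the mini-batch iteration needs batches of the same order to match it, even if it has $e^{cd}$ points to choose from. One step with a direct solver then costs a fixed fraction of the full solve. Careful sampling does help if one gives up accuracy at a few points, and Theorems \ref{average} and \ref{sacrifice} identify the gain in their common range as $(\log N)^\ell$.

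Our lower bounds concern the iteration \eqref{step} with random collocation points. They do not cover batches selected from the right-hand side or the residuals, designed point sets, other scalings of the kernel, preconditioned steps, or methods that store more than $z$. The cubic nonlinearity of \cite{YO} satisfies Assumption \ref{hyptau} only after a linear term is added and its growth is cut off. We do not know whether the term $\max_i\cE_i$ can be removed from Theorem \ref{average}, or whether the second threshold persists for nonlinear $\tau$.

\appendix
\section{Proofs of Results}\label{app}

\begin{proof}[Proof of Lemma \ref{facts}]
Let $S_k$ be the simple random walk on $\mathbb Z^d$. Then $\varrho(x)^k=\E e^{iS_k\cdot x}$, so $\hat\kappa(n)=\sum_ka_k\mathbb P(S_k=n)$. Hence $\sum_n(1+|n|^4)\hat\kappa(n)\le\sum_ka_k(1+k^4)\le C$, and (i) follows by Cauchy--Schwarz.

If $|n|_1\ge m$, every path to $n$ contains $m$ prescribed steps at distinct times. So $\mathbb P(S_k=n)\le k^m(2d)^{-m}$. Taking $m=\ell$ and $m=\ell+1$ gives the upper bounds in (ii). By symmetry $\hat\kappa$ is constant on $\Gamma_{1,\ell}\cup\Gamma_{2,\ell}$, and $\kappa_*\ge a_\ell(2d)^{-\ell}$. The covariance operator of $u^*$ in $\U$ is $\sigma^2P/(D\kappa_*)$, and $P$ has rank $2D$. This gives \eqref{cov}.

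The first two claims of (iii) are immediate. The third follows from
\[
|\partial_\zeta\Phi_a|^2=\frac1D\sum_{n\in\Gamma_{a,\ell}}(n\cdot\zeta)^2\le\frac{2\ell}d|\zeta|^2 .
\]

By Weissler's theorem \cite{Weissler}, the multiplier $(q-1)^{-|n|/2}$ is a contraction from $L^2(\T)$ to $L^q(\T)$ for $q\ge2$. Its tensor power is a contraction on $\T^d$, which gives the first part of (iv). The second follows from the case $q=4$ and $\|u\|_{L^2}\le\|u\|_{L^1}^{1/3}\|u\|_{L^4}^{2/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{inverse}]
For the first assertion, set $\alpha=1$. In both cases put $m=\lceil4\ell/\alpha\rceil$. Call points $(\bar x_i)_{i\in I}$ \emph{separated} if $|\varrho(\bar x_i-\bar x_j)|\le d^{-\alpha/4}$ for $i\ne j$.

\emph{Step 1: Lipschitz interpolation at separated points.} For $k\ge m$, the Gram matrix of the positive semidefinite kernel $\varrho^k$ at separated points has norm at most $1+Md^{-\ell}\le2$. The kernel $\varrho^m$ has feature vectors of length one, so
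\begin{equation}\label{bessel}
\sum_{i\in I}\varrho(x-\bar x_i)^{2m}\le2\qquad\text{for every }x\in\T^d .
\end{equation}
We have
\[
\cL\varrho^k=k\varrho^{k-1}\cL\varrho-k(k-1)\varrho^{k-2}\upsilon,\qquad \upsilon(x)=\frac1{d^2}\sum_{a=1,2}a\sum_{j\in\mathcal J_a}\sin^2x^{(j)} .
\]
The functions $\varrho,\cL\varrho,\upsilon$ are bounded by $2$, and their gradients by $2/\sqrt d$. Also $J\varrho^k(0)=(1,3k/2)$. So for each $b_i\in\R^2$ there is a combination $\phi_i$ of $\varrho^{2m+3}$ and $\varrho^{2m+4}$, with coefficients at most $C|b_i|$, such that
\[
J\phi_i(0)=b_i,\qquad |J\phi_i|+\sqrt d\,|\nabla J\phi_i|\le C|b_i|\varrho^{2m}.
\]
Put $u_b=\sum_{i\in I}\phi_i(\cdot-\bar x_i)$. The Fourier coefficients of $a_k\varrho^k$ lie between $0$ and $\hat\kappa$. Hence, for real $t_i$ and $k\ge m$,
\[
\Big\|\sum_it_i\varrho(\cdot-\bar x_i)^k\Big\|_\U^2\le\frac1{a_k}\sum_{i,j}t_it_j\varrho(\bar x_i-\bar x_j)^k\le\frac2{a_k}\sum_it_i^2 .
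\]
By \eqref{bessel}, $Ju_b$ is $C\|b\|_\infty$-Lipschitz for $\dist$. At $\bar x_i$, the terms with $j\ne i$ contribute at most $CMd^{-2\ell}\|b\|_\infty$. Thus, for all $x$ and $i\in I$,
\begin{equation}\label{interp}
\|u_b\|_\U\le C|b|,\qquad |Ju_b(x)-b_i|\le C\|b\|_\infty\big(\dist(x,\bar x_i)+d^{-\ell}\big).
\end{equation}
For $\zeta\in(\R^2)^I$, write $|\zeta|_\Theta^2=\zeta^T\Theta_I\zeta$. Then $\sum_i\zeta_i\cdot Ju_b(x_i)\le|\zeta|_\Theta\|u_b\|_\U$, and \eqref{interp} gives
\begin{equation}\label{dual}
\zeta\cdot b\le C|b|\,|\zeta|_\Theta+C\|b\|_\infty\sum_{i\in I}|\zeta_i|\big(\dist(x_i,\bar x_i)+d^{-\ell}\big).
\end{equation}

\emph{Step 2: the case $N\le\exp(d^{1-\alpha})$.} By Hoeffding's inequality, the set $\{|\varrho|>t\}$ has measure at most $2e^{-dt^2/2}$. So all $N$ points are separated, outside an event of probability $N^2\exp(-d^{1-\alpha/2}/2)\le1/N$. Take $\bar x_i=x_i$ and $b=\zeta$ in \eqref{dual}. The last term is at most $C\sqrt Md^{-\ell}|\zeta|^2\le|\zeta|^2/2$. Hence $|\zeta|\le C|\zeta|_\Theta$, which is \eqref{inv} with $\bar\delta=0$.

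\emph{Step 3: the general case.} For an ordered batch $i_1,\dots,i_M$, define $\bar x_{i_j}$ recursively as the point nearest to $x_{i_j}$ in
\[
\Omega_j=\{x:\ |\varrho(x-\bar x_{i_n})|\le d^{-1/4}\text{ for all }n<j\},
\]
with ties broken lexicographically. This set depends only on $x_{i_1},\dots,x_{i_{j-1}}$, and its measure is at least $1-2Me^{-\sqrt d/2}\ge1/2$. The points $\bar x_{i_j}$ are separated. By \eqref{move} and Cauchy--Schwarz, with probability at least $1-2/N$,
\[
\sum_{j\le n}\dist(x_{i_j},\bar x_{i_j})\le C\sqrt\delta\,n\qquad\text{for every ordered batch and every }n\le M .
\]
Given $I$ and $\zeta$, order $I$ so that $|\zeta_{i_j}|$ is nonincreasing. Abel summation gives $\sum_i|\zeta_i|\dist(x_i,\bar x_i)\le C\sqrt\delta\|\zeta\|_1$. Since $d^{-\ell}\le\sqrt\delta$, inequality \eqref{dual} becomes
\[
\zeta\cdot b\le C|b|\,|\zeta|_\Theta+C\sqrt\delta\,\|b\|_\infty\|\zeta\|_1\qquad\text{for all }b .
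\]
First take unit vectors $b_i$ with $\zeta_i\cdot b_i=|\zeta_i|$. For small $\delta$ the last term can be absorbed, and we get $\|\zeta\|_1\le C\sqrt M|\zeta|_\Theta$. In particular, $\Theta_I$ is invertible. Substituting this bound back gives
\[
\zeta\cdot b\le C\big(|b|+\sqrt{\delta M}\,\|b\|_\infty\big)|\zeta|_\Theta\qquad\text{for all }b\text{ and }\zeta .
\]
The choice $\zeta=\Theta_I^{-1}b$ proves \eqref{inv}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rip}]
Fix $a$ and write $\Phi=\Phi_a$. For a unit vector $o$, the function $o\cdot\Phi$ has $L^2$ norm $D^{-1/2}$. Apply Lemma \ref{facts}(iv) with $q=20\log N$, and then Markov's inequality. For $\vartheta=C\delta^{\ell/2}$, the set $\{|o\cdot\Phi|>\vartheta\}$ has measure at most $N^{-20}$. A union bound gives the first claim, for both values of $a$, with probability at least $1-1/N$.

For $k\le N$, let $\Lambda_k$ be the supremum of $|\sum_i\zeta_i\Phi(x_i)|$ over $\zeta\in\R^N$ with $|\zeta|\le1$ and at most $k$ nonzero entries. Rounding the entries toward zero to multiples of $1/N$ moves $\zeta$ by at most $N^{-1/2}\le1/4$. We use these $2N+1$ multiples as labels in Lemma \ref{select}.

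Go through the support of a rounded vector in order of nonincreasing $|\zeta_i|$, keeping a running sum $\Sigma$ that starts at zero. Call $i$ \emph{bad} if $|\Sigma\cdot\Phi(x_i)|>\vartheta|\Sigma|$. Otherwise add $\zeta_i\Phi(x_i)$ to $\Sigma$. Apply Lemma \ref{select} with $Y_j=20\log N$ if the $j$th index is bad, and $Y_j=0$ otherwise. With probability at least $1-2/N$, at most a quarter of every initial segment is bad, for all rounded vectors at once. By Abel summation, the bad entries have Euclidean norm at most $1/2$. They therefore contribute at most $\Lambda_k/2$.

A good index increases $|\Sigma|^2$ by at most $\zeta_i^2+2\vartheta|\zeta_i||\Sigma|$. So $\max|\Sigma|^2\le1+2\vartheta\sqrt k\max|\Sigma|$, and $\max|\Sigma|\le1+2\vartheta\sqrt k$. Adding the good entries, the bad entries and the rounding error,
\[
\Lambda_k\le1+2\vartheta\sqrt k+\tfrac12\Lambda_k+\tfrac14\Lambda_k,\qquad\text{that is,}\qquad \Lambda_k\le4+8\vartheta\sqrt k .
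\]
By duality, for a unit vector $o$ the $k$ largest numbers $(o\cdot\Phi(x_i))^2$ sum to at most $\Lambda_k^2$. Taking $k=\lceil\sum_i\pi_i\rceil$ proves the second claim.
\end{proof}

\end{document}
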